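# MINIMAX HYPERBOLIC DECONVOLUTION WITH A RANDOMLY FLUCTUATING BLUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kalifa and Mallat computed the minimax risk for restoring signals of size $N$ and total variation at most $C$, blurred by a filter with a zero of order $p$ at the highest frequency. We determine how far their rate survives when the filter fluctuates from sample to sample. The fluctuations are multiples of a fixed filter that does not share the zero, with independent Gaussian amplitudes of variance $\eta^2\le 1/\log N$. For every integer $p\ge1$ and a polynomial range of signal to noise ratios, the risk gains a term of exact order $C^2(\eta^2\log N)^{1/(2p-1)}$ if the fluctuations are known, and $C^2(\eta^2\log N)^{1/(2p)}$ if they are not. The first term is caused by Anderson localization, and no calibration removes it.

## 1. INTRODUCTION

A real signal $f$ of period $N$ is measured by a device whose impulse response changes slightly at each sample:

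$$Y=U_\xi f+W,\qquad U_\xi f[n]=U_0f[n]+\xi[n]\,Vf[n]. \tag{1}$$

Here $W$ and $\xi$ are independent Gaussian white noises of variances $\sigma^2$ and $\eta^2$. With $Sf[n]=f[n+1]$ and an integer $p\ge1$, the filters are

$$U_0=\Big(\frac{I+S}{2}\Big)^p,\qquad V=v(S),$$

where $v$ is a real polynomial of degree at most $p$ with $v(1)=0$ and $v(-1)\neq0$. The fluctuations thus preserve constants but perturb the zero of $U_0$. Rescaling $\xi$, we normalize $v(-1)=-(-2)^{-p}$. For $p=1$ the device samples the linear interpolation of $f$ at jittered midpoints. For $p=2$ and $v$ proportional to $(1-z)^2$, the width of the blur fluctuates.

Let $\Delta=S-I$. The signal belongs to $\Theta_V=\{f:\|f\|_V=\|\Delta f\|_1\le C\}$. For $\eta=0$, Kalifa and Mallat [KM99, KM03] obtained the minimax rate

$$r_0=C^2\Big(\frac{\sigma^2\log N}{C^2}\Big)^{1/(2p+1)}$$

by thresholding in a mirror wavelet basis. When $C^2\sim N\sigma^2$ this is $o(N\sigma^2)$, whereas linear estimators have a risk of order $N\sigma^2$. Their analysis supposes that the blur is stationary and exactly calibrated. We compute how much each hypothesis can be relaxed in the model (1).

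The maximum risk of an estimator $D$ is

$$r_\xi(D)=\sup_{f\in\Theta_V}\mathsf E_W\|D(U_\xi f+W)-f\|^2 .$$

The *calibrated* and *uncalibrated* minimax risks are

$$r_n(\xi)=\inf_D r_\xi(D),\qquad r_u=\inf_D\mathsf E_\xi\, r_\xi(D).$$

The first is the non-linear minimax risk of [KM99] for the known operator $U_\xi$. In the second, $D$ may not depend on $\xi$. The size of the largest fluctuation is measured by

$$\varepsilon=\eta\sqrt{\log N}.$$

For $\varepsilon\le1$ and $C^2\sim N\sigma^2$, our results give

$$\frac{r_n(\xi)}{N\sigma^2}\sim\Big(\frac{\log N}{N}\Big)^{\frac1{2p+1}}+\varepsilon^{\frac2{2p-1}},\qquad \frac{r_u}{N\sigma^2}\sim\Big(\frac{\log N}{N}\Big)^{\frac1{2p+1}}+\varepsilon^{\frac1p}, \tag{2}$$

the first with high probability. For fixed $\varepsilon>0$, however small, non-linear estimation therefore gains only a constant factor, even if $\xi$ is known exactly.

Inverse problems with errors in the operator were studied in [EK01, CH05, HR08], where the loss comes from not knowing the operator. Willer [Wil05] considers a random but stationary blur, and Pensky [Pen13] known, spatially inhomogeneous operators. To our knowledge, neither fluctuation term in (2) has been obtained before.

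The mechanism behind the first term comes from disordered systems. The case $p=1$ is related to Dyson's chain [Dys53], and $p=2$ to the Anderson model at a band edge, whose length scale $\eta^{-2/3}$ appears in [DG84]. For the continuous Anderson Hamiltonian, Dumaz and Labbé [DL20] proved that the lowest eigenfunctions are narrower than the typical scale by the cube root of a logarithm. We need the analogous concentration at an energy prescribed to polynomial accuracy, for an operator of arbitrary order that need not be self-adjoint.

Section 2 constructs localized signals that $U_\xi$ nearly annihilates. Section 3 computes both risks, and shows that the parity of $p$ matters at very low noise.

Throughout, $c$ and $K$ denote positive constants that may change from line to line. They depend only on $p$, $v$ and the fixed parameters of each statement, and $\sim$ is equality up to such constants. We suppose $N$ large. *With high probability* means with a probability over $\xi$ that tends to 1 as $N\to\infty$, uniformly in the admissible $\eta$, $C$ and $\sigma$.

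## 2. LOCALIZATION FOR A RANDOM BLUR

### 2.1. Transfer Matrices

On an interval shorter than the period, write $f[n]=(-1)^ng[n]$. Then $(-2)^p(-1)^nU_\xi f[n]$ equals

$$Ag[n]=\Delta^pg[n]-\xi[n]\sum_{i=0}^pa_i\Delta^ig[n],\qquad \sum_i a_iz^i=\frac{v(-1-z)}{v(-1)} .$$

We call $Ag[n]$ the row $n$. Note that $a_0=1$. At an integer scale $\ell$, the *state* $x[n]=(\ell^i\Delta^ig[n])_{0\le i<p}$ encodes $g[n],\dots,g[n+p-1]$.

Let $e_0,\dots,e_{p-1}$ be the canonical basis. Define $Je_i=e_{i-1}$, $Je_0=0$, $E=e_{p-1}e_0^T$ and $w_\ell=(a_i\ell^{-i})_{i<p}$. Then

$$x[n+1]=M_nx[n]+\frac{\ell^{p-1}Ag[n]}{1-a_p\xi[n]}\,e_{p-1},\qquad M_n=I+\frac J\ell+\frac{\ell^{p-1}\xi[n]}{1-a_p\xi[n]}\,e_{p-1}w_\ell^T. \tag{3}$$

A *block* of integer duration $T$ at scale $\ell$ consists of $T\ell$ consecutive rows, numbered from 0. It is *regular* if $\max|\xi[n]|\le\ell^{3/5-p}$ on it. Let $P_m=M_{m-1}\cdots M_0$, and let $b_\xi$ be the linear interpolation on $[0,T]$ of

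$$b_\xi(m/\ell)=\ell^{p-1}\sum_{n<m}\xi[n].$$

We compare $P_m$ with a continuous flow, as is usual at weak disorder [KVV12], using the Doss–Sussmann representation [Sus78]. For a bounded measurable path $b$, let

$$\Phi_t(b)=e^{b(t)E}Q(t),\qquad Q'=e^{-bE}Je^{bE}Q,\quad Q(0)=I. \tag{4}$$

A *control* is a continuous piecewise affine path with $b(0)=0$. For a control, $\Phi'=(J+b'E)\Phi$. By Gronwall's inequality, $\Phi$ is Lipschitz in $(b,J,E)$ on bounded sets for the uniform norm. Moreover $\Phi_t$ is continuous under bounded almost everywhere convergence of paths with the same value at $t$.

**Lemma 1** *Fix $T$ and a bound on $\|b\|_\infty$ and $\|b_\xi\|_\infty$. On a regular block at scale $\ell\ge K$,*

$$\max_{m\le T\ell}\|P_m-\Phi_{m/\ell}(b)\|\le K\big(\|b_\xi-b\|_\infty+\ell^{-1/5}\big).$$

*Proof.* Let $J_\ell=\ell\log(I+J/\ell)$ and $E_\ell=e_{p-1}w_\ell^T(I+J/\ell)^{-1}$. They are within $K/\ell$ of $J$ and $E$. We have $E_\ell^2=\tau\ell^{1-p}E_\ell$ with $\tau=\sum_{i<p}(-1)^{p-1-i}a_i$. Hence

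$$M_n=\exp\big(\ell^{p-1}\chi(\xi[n])E_\ell\big)\exp(J_\ell/\ell),\qquad \chi(s)=\frac1\tau\log\Big(1+\frac{\tau s}{1-a_ps}\Big),$$

with $\chi(s)=s/(1-a_ps)$ if $\tau=0$. So $P_m$ is exactly the flow (4) for $J_\ell$, $E_\ell$ and the path $\tilde b(t)=\ell^{p-1}\sum_{n<\lfloor\ell t\rfloor}\chi(\xi[n])$.

In general $\chi(s)=s+O(s^2)$. For $p=1$ we have $a_1=1/2$ and $\tau=1$, so $\chi$ is odd and $\chi(s)=s+O(s^3)$. In both cases regularity gives $\|\tilde b-b_\xi\|_\infty\le K\ell^{-1/5}$, and the Lipschitz property concludes. ∎

A block of duration 1 is *quiet* if it is regular and $\|b_\xi\|_\infty\le\rho_0$. On such a block $A$ behaves like $\Delta^p$.

**Lemma 2** *There exist $\rho_0>0$ and $\ell_0$ such that the following holds on a quiet block at scale $\ell\ge\ell_0$.*

*(a) If $0\le m<m'\le\ell$ and $m'-m\ge\ell/(2p+2)$, every $g$ satisfies*

$$\max_{m\le n\le m'}\|x[n]\|\le K\sum_{m\le n<m'}\big(\ell^{-1}|g[n]|+\ell^{p-1}|Ag[n]|\big).$$

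*(b) Some $g$ supported in $[\ell/4,3\ell/4]$ has $\|g\|_\infty\le2$, $\|g\|^2\ge c\ell$ and $\|Ag\|^2\le K\ell^{1-2p}$.*

*(c) Define the knots $n_j=j\lfloor\ell/(p+1)\rfloor$ for $0\le j\le p$. Some $g$ supported in $[p,n_p]$ has $\|g\|_\infty=1$, $\|g\|^2\ge c\ell$, $Ag=0$ off the knots, and $|Ag[n_j]|\le K\ell^{1-p}$.*

*Proof.* By Lemma 1 with $b=0$, the choice of $\rho_0$ and $\ell_0$ makes every $P_nP_m^{-1}$ as close as we wish to $e^{(n-m)J/\ell}$.

(a) By (3), $x[n]$ differs from $P_nP_m^{-1}x[m]$ by at most $K\ell^{p-1}\sum|Ag|$. The first coordinate of $e^{tJ}x$ is the polynomial $\sum x_it^i/i!$. Its mean absolute value over the points $t=(n-m)/\ell$ is at least $c\|x\|$. This bounds $\|x[m]\|$, and then every $\|x[n]\|$.

(b) Solve $Ag_0=0$ from the state $e_0$. Then $1/2\le g_0\le2$ and $|\Delta^ig_0|\le K\ell^{-i}$ for $i<p$. Let $g[n]=\psi(n/\ell)g_0[n]$, where $\psi$ is a fixed nonzero smooth function supported in $[1/4,3/4]$, with $0\le\psi\le1$. By Leibniz's formula, $\Delta^ig-\psi\Delta^ig_0$ vanishes for $i=0$ and is $O(\ell^{-i})$ for $1\le i\le p$. Hence $|Ag[n]|\le K(\ell^{-p}+|\xi[n]|/\ell)\le K\ell^{-p}$.

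(c) There are $n_p-p+1$ unknowns and $n_p-p$ equations, so a solution with $\|g\|_\infty=1$ exists. Applying (a) between consecutive knots bounds all its states by $K\|g\|_1/\ell\le K$. It follows that $\|g\|_1\ge c\ell$, and hence $\|g\|^2\ge c\ell$. The bound at the knots follows from (3). ∎

We now estimate the probability that $b_\xi$ follows a given path. It is distributed as the interpolation of a Brownian motion multiplied by

$$\eta_\ell=\eta\,\ell^{p-1/2}.$$

Let $\varphi$ be the density of $\xi$ on the block, and define

$$\mathcal C_\rho=\{z\in\mathbb R^{T\ell}:\ \|b_z\|_\infty\le\rho,\ \|z\|_\infty\le\tfrac12\ell^{3/5-p}\}.$$

For $T=1$, the Gaussian maximal inequality gives

$$\mathsf P(\xi\notin\mathcal C_\rho)\le2e^{-\rho^2/(2\eta_\ell^2)}+2\ell\,e^{-\ell^{1/5}/(8\eta_\ell^2)}. \tag{5}$$

**Lemma 3** *Fix $T$, $\rho>0$ and a control $b$. Let $h_b[n]=\ell^{1-p}\big(b(\frac{n+1}\ell)-b(\frac n\ell)\big)$. If $\ell\ge K$ and $0<\eta_\ell\le1$, then $\mathsf P(\xi\in\mathcal C_\rho)\ge c$. For $z\in\mathcal C_\rho$, the block $z+h_b$ is regular, its path is within $2\rho$ of $b$, and*

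$$\varphi(z+h_b)\ge e^{-K/\eta_\ell^2}\,\varphi(z). \tag{6}$$

*The constants depend on $b$ only through bounds on its slopes and its number of pieces.*

*Proof.* A Brownian motion stays in $[-\rho,\rho]$ on $[0,T]$ with positive probability. The constraint on $\|\xi\|_\infty$ fails with probability at most $2T\ell e^{-\ell^{1/5}/8}$. This proves the first claim.

The supremum and the total variation of $h_b$ are at most $K\ell^{-p}$. This gives regularity, the bound on the path, and $\|h_b\|^2\le K\ell^{1-2p}$. Summation by parts gives $|\langle z,h_b\rangle|\le K\ell^{1-2p}$, and (6) follows. ∎

### 2.2. Expanding Blocks

Let $k=\lceil p/2\rceil$. We want to make a $k$-dimensional space of solutions of $Ag=0$ grow. The form $\omega(x,y)=\sum_i(-1)^ix_{p-1-i}y_i$ is symmetric for odd $p$ and symplectic for even $p$. Let $G=SL_p(\mathbb R)$ in the first case and $G=Sp(\omega)$ in the second.

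**Lemma 4** *For $p\ge2$, the matrices $\Phi_1(b)$, with $b$ a control, form a Zariski dense subset of $G$. For $p\ge1$ and subspaces $F,Z$ of dimensions $k$ and $p-k$, some control satisfies $\Phi_1(b)F\cap Z=\{0\}$.*

*Proof.* The case $p=1$ is trivial, so let $p\ge2$. One checks that $e^{tJ}$ preserves $\omega$ and that $E=e_{p-1}\,\omega(e_{p-1},\cdot)$. Thus $J$ and $E$ lie in the Lie algebra of $G$, and $\Phi_t(b)\in G$. With $y_t=e^{tJ}e_{p-1}$,

$$E_t:=e^{tJ}Ee^{-tJ}=y_t\,\omega(y_t,\cdot),\qquad \omega(y_s,y_t)=\frac{(t-s)^{p-1}}{(p-1)!}.$$

For $s\ne t$, the commutator $[E_s,E_t]$ is therefore a nonzero multiple of

$$y_s\,\omega(y_t,\cdot)+(-1)^py_t\,\omega(y_s,\cdot).$$

The $y_t$ span $\mathbb R^p$ when $t$ runs over any interval, so these commutators span the Lie algebra of the isometries of $\omega$. For even $p$ this is the Lie algebra of $G$. For odd $p$, the algebra $\mathfrak{sl}_p$ is the sum of $\mathfrak{so}(\omega)$ and the irreducible module of traceless $\omega$-symmetric matrices, which contains $E$. In both cases the $E_t$ generate the Lie algebra of the connected group $G$.

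A step path with jumps $s_i$ at times $0<t_1<\dots<t_m<1$ gives

$$\Phi_1=\exp(s_mE_{1-t_m})\cdots\exp(s_1E_{1-t_1})\,e^J.$$

This matrix is a limit of flows of controls, and it is polynomial in $(s_i,t_i)$. The Zariski closure thus contains these products for all real $s_i,t_i$, and hence equals $G$.

Transversality is a Zariski open condition, so it remains to find $M\in G$ with $MF\cap Z=\{0\}$. This is clear for $SL_p$. For $Sp(\omega)$, suppose that $0\ne x\in F\cap Z$. Choose $y\notin F+Z$ with $\omega(y,x)\ne0$. Applying the transvection $I+y\,\omega(y,\cdot)$ to $F$ lowers the dimension of the intersection, and we iterate. ∎

We use two known theorems. Consider products of $n$ i.i.d. elements of $G$, whose support generates a Zariski dense subgroup and whose norm has a finite moment of some positive order.

* The Lyapunov exponents are distinct [GR85, GM89, BQ16]. For $Sp(\omega)$, the first $p/2$ are therefore positive.
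* For $SL_p(\mathbb R)$, the vector of logarithms of the singular values, centered and divided by $\sqrt n$, converges to a Gaussian law that is non-degenerate on the hyperplane of zero sum [GG96, BQ16].

We say that a block *expands $F$ by $R$* if it is regular, $\max_m\|P_m\|\le K$, and $\|P_{T\ell}x\|\ge R\|x\|$ for all $x\in F$. Let

$$L_0=\lfloor\eta^{-2/(2p-1)}\rfloor$$

be the largest scale with $\eta_\ell\le1$. The essential point of the next lemma is that $q$ does not depend on $R$.

**Lemma 5** *There exists $q>0$, depending only on $p$, with the following property. For every $R$ there exist $T$, $K$ and $\eta_0$ such that, for $0<\eta\le\eta_0$ and any $F$ of dimension $k$, a block of duration $T$ at scale $L_0$ expands $F$ by $R$ with probability at least $q$.*

*Proof.* Let $B$ be a Brownian motion and $\mu_k$ the $k$-th largest singular value. We first show that for every $R'$,

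$$\liminf_{n\to\infty}\mathsf P\big(\mu_k(\Phi_n(B))\ge R'\big)\ge1/2. \tag{7}$$

For $p=1$ this holds because $\Phi_n(B)=e^{B(n)}$. For $p\ge2$, $\Phi_n(B)$ is a product of i.i.d. copies of $\Phi_1(B)$, whose support is Zariski dense by Lemma 4. Since $E^2=0$, (4) gives $\log\|\Phi_1(B)\|\le K(1+\sup_{[0,1]}B^2)$, so the moment condition holds.

For even $p$, the $k$-th exponent is positive, which gives (7). For odd $p$, let $\Omega$ be the matrix of $\omega$, which is orthogonal. Differentiation shows that $\Phi_t(-b)^T\Omega\,\Phi_t(b)=\Omega$ for controls, and this extends to continuous paths. The middle singular values of $\Phi_n(B)$ and $\Phi_n(-B)$ are thus reciprocal, so $\log\mu_k$ has a symmetric law. By the central limit theorem it leaves every bounded interval in probability. This proves (7).

By Lemma 4, the full support of Wiener measure and the compactness of Grassmannians, there exist $\delta_0,q_0>0$ such that for all $F$ and $Z$,

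$$\mathsf P\big(\operatorname{dist}(\Phi_1(B)x,Z)\ge\delta_0\|x\|\ \text{ for all }x\in F\big)\ge q_0 .$$

Write $\Phi_T(B)=M\,\Phi_1(B)$ with $M$ independent of $\Phi_1(B)$. Let $Z$ be spanned by the last $p-k$ right singular vectors of $M$, so that $\|My\|\ge\mu_k(M)\operatorname{dist}(y,Z)$. By (7), for large $T$ we have $\|\Phi_T(B)x\|\ge(R+1)\|x\|$ on $F$ with probability at least $q_0/3$.

As $\eta\to0$ we have $\eta_{L_0}\to1$, and we may couple $b_\xi$ so that it converges uniformly to $B$. The block is regular with probability tending to 1. By Lemma 1, $\max_m\|P_m-\Phi_{m/L_0}(B)\|\to0$ in probability. Taking $K$ large and $\eta_0$ small proves the lemma with $q=q_0/4$. ∎

Below the scale $L_0$, expansion must be forced. Let $\theta=(-1)^{k+1}$ and $H=J+\theta E$. The eigenvalues of $H$ solve $\lambda^p=\theta$. Exactly $k$ have a positive real part, and the others have a negative real part. Let $F_+$ and $F_-$ be the corresponding invariant subspaces.

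**Lemma 6** *For every $\delta>0$ there exist $T$ and $K$ with the following property. Let $K\le\ell\le L_0$ and $\dim F=k$. With probability at least $e^{-K/\eta_\ell^2}$, a block of duration $T$ at scale $\ell$ begins with a quiet block, expands $F$ by $2^{p+1}$, and maps $F$ within distance $\delta$ of $F_+$.*

*Proof.* Take a control equal to 0 on $[0,1]$. On $[1,2]$, use Lemma 4 to make the image of $e^JF$ transverse to $F_-$. Then continue with slope $\theta$, which applies $e^{tH}$. As $t\to\infty$ the image tends to $F_+$ and the least expansion tends to infinity, locally uniformly in $F$.

By compactness, one $T$ and finitely many controls give expansion $2^{p+2}$ and distance $\delta/2$ for all $F$. For small $\rho\le\rho_0$ and large $\ell$, Lemma 1 gives the conclusion whenever $\xi\in h_b+\mathcal C_\rho$. Lemma 3 bounds the probability of this event. ∎

### 2.3. Nearly Invisible Signals

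Define

$$\ell_\varepsilon=\min(1,\varepsilon)^{-2/(2p-1)}.$$

**Theorem 1** *Fix $0<\beta<1$ and $\gamma>0$, with $\gamma<1$ if $p$ is even. There exists $\eta_0>0$ such that if $\eta\le\eta_0$ and $\ell_\varepsilon\le N^\beta$, then with high probability some signal $f$ satisfies*

$$\|f\|_1=1,\qquad \|f\|^2\ge c/\ell_\varepsilon,\qquad \|U_\xi f\|\le N^{-\gamma}.$$

*Proof.* Fix $\nu>0$ with $6\nu<1-\beta$, and also $6\nu<1-\gamma$ if $p$ is even. Choose $R\ge2$ with $(\gamma+1)\log(1/q)\le\nu\log R$, and let $m=\lceil(\gamma+1)\log N/\log R\rceil$. Then

$$R^m\ge N^{\gamma+1},\qquad q^m\ge qN^{-\nu}.$$

We choose in turn a small $\delta$ depending only on $p$, a large $K_1$, and a small $\eta_0\le1$. Let $L=\lceil K_1\ell_\varepsilon\rceil$. For large $N$,

$$L\le L_0\le L\log N,\qquad \eta_L^{-2}\le K_1^{1-2p}\log N. \tag{8}$$

*Ramps.* Let $2^{j_*}L\le L_0<2^{j_*+1}L$. A *ramp* consists of $m$ blocks of Lemma 5, followed by blocks of Lemma 6 at the scales $2^jL$ for $j=j_*,\dots,0$. It has at most $KL\log^2N$ rows.

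Start from any $k$-dimensional space of states and solve $Ag=0$. Require each block to satisfy its lemma for the subspace that enters it. This subspace depends only on earlier rows. By (8), for large $K_1$ all the requirements hold with probability at least

$$q^m\exp\Big(-K\eta_L^{-2}\sum_{j\ge0}2^{-j(2p-1)}\Big)\ge qN^{-2\nu}.$$

Consider one of these solutions, with final state $x$ at scale $L$. Each change of scale divides the norm of a state by at most $2^{p-1}$. Each block of Lemma 6, together with its change of scale, therefore multiplies it by at least 4. The block at scale $2^jL$ contributes at most $K2^jL\,4^{-j}\|x\|$ to $\|g\|_1$. The first $m$ blocks contribute at most $KL_04^{-j_*}\|x\|\sum_iR^{-i}$. Hence

$$\|g\|_1\le KL\|x\|,\qquad\text{and the first $p$ samples are at most }KN^{-\gamma-1}\|x\|. \tag{9}$$

The state entering the last block has norm at least $\|x\|/K$. Lemma 2(a) on its quiet part and the Cauchy–Schwarz inequality give

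$$\|g\|_1\ge cL\|x\|,\qquad \|g\|^2\ge cL\|x\|^2. \tag{10}$$

The final states form a subspace $F_l$ within $\delta$ of $F_+$.

Reversing time replaces $v(z)$ by $z^pv(1/z)$, which satisfies the same hypotheses up to the sign of $\xi$. We thus also have reversed ramps, whose solutions decay to the right and satisfy the mirror image of (9). Their initial states form a $k$-dimensional subspace $F_r$.

Reversing the $p$ samples of a state multiplies it by $\Sigma+O(1/L)$, where $\Sigma=\operatorname{diag}((-1)^i)$. For even $p$ we have $\Sigma H\Sigma=-H$, so $F_r$ is within $2\delta$ of $F_-$ when $K_1$ is large.

*Odd degree.* A *window* is a ramp followed by a reversed ramp. Both meet their requirements with probability at least $q^2N^{-4\nu}$. Since $2k=p+1$, the subspaces $F_l$ and $F_r$ then share a unit vector. The two corresponding solutions join into a solution of $Ag=0$ on the window.

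*Even degree.* Now $2k=p$, and one parameter must be tuned. In the window, we insert a block of duration 1 at scale $L$ between the two ramps.

The function $\Gamma(t)=\frac1{2\pi}\int e^{iut}(1+u^p)^{-1}du$ decays at $\pm\infty$ and solves $\Gamma^{(p)}=\theta\Gamma$ away from 0. At 0 its derivative of order $p-1$ jumps by $(-1)^k$. With $s_0=(-1)^k/\Gamma(0)$, the matrix $I+s_0E$ therefore maps a nonzero vector of $F_+$ into $F_-$.

Identify subspaces with matrices of basis vectors. Since $E$ has rank one,

$$s\longmapsto\det\big[e^H(I+sE)F_+,\ F_-\big]$$

is affine. It is nonzero at 0 and vanishes at $s_0$, so it has opposite signs at the ends of the segment $\mathcal I$ joining $0$ to $2s_0$.

Let $b_s(t)=\theta t+s\min(t/t_0,1)$. As $t_0\to0$, $\Phi_1(b_s)\to e^H(I+sE)$. Fix $t_0$ small, then $\delta$ and $\rho$ small, and take $K_1$ large. For $z\in\mathcal C_\rho$, set $\xi=z+h_{b_s}$ on the middle block. By Lemma 1, $\det[P_LF_l,F_r]$ changes sign on $\mathcal I$, so it vanishes at some $s_*(z)$. At this value, a unit vector of $F_l$ defines a solution $g$ on the whole window, with bounded states on the middle block.

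Let $t_1=\kappa\min(1,LN^{-\gamma})$ for a small constant $\kappa$. If $|s-s_*(z)|\le t_1$, each entry of the middle block changes by at most $Kt_1L^{-p}$. The same $g$ then satisfies, on the rows of the window,

$$\|Ag\|\le Kt_1\le\tfrac12N^{-\gamma}\|g\|_1. \tag{11}$$

Given the ramps, let $\mathcal G$ be the set of middle blocks for which some $g$ satisfies (11) and the bounds (9), (10) with $\|x\|=1$, the last $p$ samples being bounded as the first. By Fubini's theorem, (6) and (8),

$$\mathsf P(\mathcal G)=\frac1{|\mathcal I|}\int_{\mathcal I}\int 1_{\mathcal G}(z+h_{b_s})\,\varphi(z+h_{b_s})\,dz\,ds\ \ge\ c\,t_1e^{-K/\eta_L^2}\ \ge\ c\,t_1N^{-\nu}.$$

*Conclusion.* There are at least $cN/(L\log^2N)$ disjoint windows, and they succeed independently. Each succeeds with probability at least $cN^{-4\nu}$ for odd $p$, and $cN^{-5\nu}\min(1,LN^{-\gamma})$ for even $p$. Since $L\le KN^\beta$, the expected number of successes is at least $cN^\nu/\log^2N$. With high probability one window succeeds and $\|\xi\|_\infty\le2\sqrt{\log N}$.

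Extend its $g$ by zero. By (9), the $2p$ adjacent rows add at most $KN^{-\gamma-1}\sqrt{\log N}$ to $\|Ag\|$. The signal $f[n]=(-1)^ng[n]/\|g\|_1$ has the required properties. ∎

## 3. DECONVOLUTION

Let $f$ be the signal of Theorem 1. Both $0$ and $Cf/2$ belong to $\Theta_V$. If $C/\sigma\le N^\gamma$, their blurred versions are at distance at most $\sigma/2$. Le Cam's two-point bound [Tsy09] then shows that, under the hypotheses of Theorem 1 and with high probability,

$$r_n(\xi)\ge c\,C^2\min(1,\varepsilon)^{2/(2p-1)}. \tag{12}$$

We prove that this bound is sharp for $\varepsilon\le1$, once $r_0$ is added. We work in the range

$$c_0N^{1/2}\le C/\sigma\le N^\gamma,\qquad \gamma<p+\tfrac12, \tag{13}$$

with $c_0>0$ and $\gamma$ fixed. Let $\ell_\sigma=C^2/r_0$ and $\beta=2\gamma/(2p+1)<1$. Then $\ell_\sigma\to\infty$ and $\ell_\sigma\le N^\beta$.

### 3.1. Calibrated Deconvolution

**Theorem 2** *Suppose (13), with $\gamma<1$ if $p$ is even. If $0\le\varepsilon\le1$, then with high probability*

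$$r_n(\xi)\sim r_0+C^2\varepsilon^{2/(2p-1)}.$$

*Proof.* The right side is of order $C^2/\min(\ell_\sigma,\ell_\varepsilon)$. Let $\ell=\lfloor c_1\min(\ell_\sigma,\ell_\varepsilon)\rfloor$, and replace it by $\ell=1$ if it is less than $\ell_0$. In the first case $\eta_\ell^2\le c_1^{2p-1}/\log N$. For small $c_1$, (5) then shows that all $N$ blocks of $\ell$ rows are quiet with high probability. We may also assume that $\|\xi\|_\infty\le2$.

*Lower bound.* If $\ell_\varepsilon<\ell_\sigma$ we use (12), since $\eta\le(\log N)^{-1/2}\le\eta_0$.

Otherwise, apply Lemma 2(b) on $\lfloor N/\ell\rfloor$ disjoint blocks, and let $f_j[n]=\kappa C\ell^{-1}(-1)^ng_j[n]$. For small $\kappa$ these signals belong to $\Theta_V$. Their squared distances are at least $c\kappa^2C^2/\ell$, and

$$\|U_\xi f_j\|^2\le K\kappa^2C^2\ell^{-2p-1}\le K\kappa^2\sigma^2\log N.$$

There are at least $N^{1-\beta}/2$ of them. For small $\kappa$, Fano's inequality [Tsy09] gives $r_n(\xi)\ge c\,r_0$. This case does not use the parity of $p$.

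*Upper bound.* The symbols of $I-U_0$ and $V$ vanish at $z=1$. Hence

$$f=U_\xi f+\Lambda\,\Delta f, \tag{14}$$

where $\Lambda$ is a known banded matrix with bounded entries. In particular $\|U_\xi f\|_V\le KC$. We estimate each term of (14) by a thresholding.

For the first term, use the Haar basis obtained by recursively splitting intervals into nearly equal halves. At depth $j$, $U_\xi f$ has at most $2^j$ coefficients, whose absolute values sum to at most $KC\sqrt{N2^{-j}}$. Soft thresholding a coefficient $\alpha$ at $\lambda\sigma$ has a risk at most $\sigma^2e^{-\lambda^2/2}+\min(\alpha^2,(1+\lambda^2)\sigma^2)$ [DJ94].

Take $\lambda=2\sqrt{(j-j_0)_+}$ with $2^{j_0}\sim(NC^2/\sigma^2)^{1/3}$, and keep the mean. For $j>j_0$, bound the minimum by $(1+\lambda)\sigma|\alpha|$. Summing over $j$ gives an estimate $\tilde h$, which is a 1-Lipschitz function of $Y$, with

$$\mathsf E\|\tilde h-U_\xi f\|^2\le KN^{1/3}C^{2/3}\sigma^{4/3}\le Kr_0 .$$

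The last inequality uses (13).

For the second term, Lemma 2(a) and (14) show that for all $f$ and $n$,

$$|\Delta f[n]|\le K\ell^{-1}\|f\|_V+K\ell^{p-1}\sum_{n\le m<n+\ell}|U_\xi f[m]| .$$

This is trivial if $\ell=1$. We dualize, as in optimal recovery [Don94]. The Hahn–Banach theorem gives vectors $\phi_n$, supported on $\ell$ samples, such that for all $f$,

$$\|\phi_n\|_\infty\le K\ell^{p-1},\qquad |\Delta f[n]-\langle\phi_n,U_\xi f\rangle|\le K\|f\|_V/\ell . \tag{15}$$

Let $X[n]=\langle\phi_n,Y\rangle$. Since $\ell\le\ell_\sigma$,

$$\mathsf E\|X-\Delta f\|_\infty\le K\big(C/\ell+\sigma\ell^{p-1/2}\sqrt{\log N}\big)\le KC/\ell .$$

Let $\tilde d$ be the soft thresholding of $X$ at the smallest threshold for which $\|\tilde d\|_1\le C$. This threshold is at most $\|X-\Delta f\|_\infty$, so

$$\|\tilde d-\Delta f\|^2\le\|\tilde d-\Delta f\|_1\,\|\tilde d-\Delta f\|_\infty\le4C\,\|X-\Delta f\|_\infty . \tag{16}$$

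The estimator $\tilde h+\Lambda\tilde d$ therefore has a risk at most $KC^2/\ell$. ∎

Suppose that $C^2\sim N\sigma^2$ and $\varepsilon\le1$. The rate of [KM99] then survives if and only if

$$\varepsilon=O\big((\log N/N)^{(2p-1)/(4p+2)}\big).$$

For fixed $\varepsilon\in(0,1]$ we get $r_n(\xi)\sim N\sigma^2$. By (14) this order is reached by the raw data $Y$, with no restoration at all. By (12), the lower bound $cN\sigma^2$ also holds for every fixed $\eta\in(0,\eta_0]$.

### 3.2. Uncalibrated Deconvolution

When $\xi$ is unknown, a few spikes placed at large fluctuations can mask an oscillation.

**Theorem 3** *Suppose (13). If $0\le\varepsilon\le1$, then*

$$r_u\sim r_0+C^2\varepsilon^{1/p}.$$

*Proof.* *Upper bound.* Use the estimator of Theorem 2 built for $\xi=0$, for which every block is quiet. Take $\ell=\lfloor\min(\ell_\sigma,\varepsilon^{-1/p})\rfloor$, replaced by 1 if it is less than $\ell_0$.

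The data contain the extra term $e=\xi\,Vf$, with $\|e\|\le\|e\|_1\le KC\|\xi\|_\infty$. It changes $\tilde h$ by at most $\|e\|$. By (15), it changes each $X[n]$ by at most $K\ell^{p-1}\|e\|_1$. Since $\mathsf E\|\xi\|_\infty^2\le K\varepsilon^2$, (16) gives

$$r_u\le KC^2\big(\ell^{-1}+\varepsilon\ell^{p-1}+\varepsilon^2\big)\le KC^2/\ell .$$

*Lower bound.* If $\ell_\sigma\le\varepsilon^{-1/p}$, then $\ell_\sigma\le\ell_\varepsilon$. The Fano argument above gives $r_n(\xi)\ge cr_0$ with high probability, so $r_u\ge cr_0$.

Otherwise let $\ell=\lceil\ell_0\varepsilon^{-1/p}\rceil\le KN^\beta$, and take $\lfloor N/\ell\rfloor$ disjoint blocks of $\ell$ rows. Call a block *marked* if

* $\kappa\varepsilon\le|\xi[n_j]|\le2\kappa\varepsilon$ at all knots of Lemma 2(c), and
* it belongs to $\mathcal C_{\rho_0/2}$ once its entries at the knots are set to zero.

Since $\varepsilon\sim\ell^{-p}$, a marked block is quiet if $\kappa$ is small. Moreover $\eta_\ell\le K/\sqrt{\log N}$, and (5) remains valid when some entries are set to zero. A block is thus marked with probability at least $\frac12N^{-(p+1)\kappa^2}$. If $(p+1)\kappa^2<1-\beta$, a marked block exists with high probability.

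On this event, let $\xi'$ be obtained by changing the signs of $\xi$ at the knots of the first marked block. The map $\xi\mapsto\xi'$ is a measure preserving involution.

Let $h[n]=(-1)^ng[n]$, with $g$ given by Lemma 2(c) on that block. Placing one spike near each knot, we construct $f'$ such that

$$2\,\xi[n_j]\,Vf'[n_j]=-U_\xi h[n_j],\qquad \|f'\|_1\le K\ell^{1-p}/\varepsilon\le K\ell .$$

Since $U_\xi h$ vanishes off the knots,

$$U_\xi(f'+h)=U_{\xi'}f'.$$

After multiplication by $cC/\ell$, both signals lie in $\Theta_V$ and their squared distance is at least $cC^2/\ell$. They produce data with the same law, so $r_\xi(D)+r_{\xi'}(D)\ge cC^2/\ell$ for every $D$. Averaging over $\xi$ gives $r_u\ge cC^2\varepsilon^{1/p}$. ∎

Calibration thus improves the exponent of $\varepsilon$ from $1/p$ to $1/(p-\frac12)$, and no further.

Theorems 2 and 3 extend beyond binomial filters. A finite filter whose only zero on the unit circle has order $p$ at $-1$ can be written, up to a shift, as $U_0\,w(S)$ with $w$ nonvanishing on the circle. Both $w(S)$ and its inverse are bounded for $\|\cdot\|$ and $\|\cdot\|_V$, uniformly in $N$. The same rates therefore hold for $U_\xi\,w(S)$.

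### 3.3. Very Low Noise and Parity

For odd $p$, the bound (12) holds at every polynomial signal to noise ratio. For even $p$ we required $\gamma<1$. This exponent cannot be increased.

**Theorem 4** *Let $p$ be even and let $v$ be symmetric, $v(z)=z^pv(1/z)$. If $0<\varepsilon\le1$, then with high probability, for all $C$ and $\sigma$,*

$$r_n(\xi)\le K\sigma^2\,\varepsilon^{-2}N^2\log^2N .$$

*Proof.* After shifting $f$ by $p/2$, the operators $U_0$ and $V$ are symmetric circulant matrices, and $U_\xi=U_0+\Xi V$ with $\Xi=\operatorname{diag}(\xi)$. Their symbols have no common zero. The polynomial $\det U_\xi$ is thus nonzero at some constant $\xi$, so $U_\xi$ is almost surely invertible.

For small $\alpha\neq0$, the matrix $H_\alpha=U_0(V+\alpha I)^{-1}$ is symmetric, and $(H_\alpha+\Xi)^{-1}\to VU_\xi^{-1}$ as $\alpha\to0$. Wegner's estimate [Weg81] states that for any deterministic symmetric matrix $H'$, the expected number of eigenvalues of $H'+\Xi$ in an interval of length $u$ is at most $KNu/\eta$.

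An eigenvalue of $H_\alpha+\Xi$ therefore lies in $[-1/t,1/t]$ with probability at most $KN/(\eta t)$. The expected sum of $\lambda^{-2}$ over the other eigenvalues is at most $KNt/\eta$. Markov's inequality and Fatou's lemma give, for the Hilbert–Schmidt norm,

$$\mathsf P\big(\|VU_\xi^{-1}\|_{HS}>t\big)\le KN/(\eta t).$$

Take $t=N\sqrt{\log N}/\eta=N\varepsilon^{-1}\log N$. When $\|\xi\|_\infty\le2$, every $f$ satisfies

$$\|f\|\le K(\|U_0f\|+\|Vf\|)\le K(\|U_\xi f\|+\|Vf\|).$$

Applying this to the columns of $U_\xi^{-1}$ gives $\|U_\xi^{-1}\|_{HS}\le Kt$ with high probability. The estimator $U_\xi^{-1}Y$ has risk $\sigma^2\|U_\xi^{-1}\|_{HS}^2$. ∎

Fix $\varepsilon\in(0,1]$ and let $C/\sigma=N^\gamma$ with $\gamma>1$. For odd $p$, the ratio $r_n(\xi)/C^2$ stays bounded below. For a symmetric blur of even degree it tends to zero. If moreover $1+\frac1{2p}<\gamma<p+\frac12$, then $r_n(\xi)=o(r_0)$: known fluctuations make the problem easier than the stationary one.

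## 4. CONCLUSION

We have computed how much random fluctuation the minimax rate of hyperbolic deconvolution tolerates, with and without calibration. Beyond the calibrated threshold, the blur nearly annihilates a localized oscillation, which bounds the risk of every estimator from below. At a constant signal to noise ratio, fluctuations with a fixed $\varepsilon\in(0,1]$ reduce the advantage of non-linear restoration to a constant factor.

These results concern one-dimensional signals, integer degrees and independent Gaussian fluctuations along one filter. We have not determined the exact risk for $\varepsilon>1$, the exact calibrated risk for even $p$ when $\gamma\ge1$, or the risk for images whose blur fluctuates at every pixel.

## 5. REFERENCES

[BQ16] Y. Benoist and J.-F. Quint. *Random Walks on Reductive Groups*. Springer, 2016.

[CH05] L. Cavalier and N. Hengartner. Adaptive estimation for inverse problems with noisy operators. *Inverse Problems*, 21:1345–1361, 2005.

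[DG84] B. Derrida and E. Gardner. Lyapounov exponent of the one dimensional Anderson model: weak disorder expansions. *J. Physique*, 45:1283–1295, 1984.

[DJ94] D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455, 1994.

[DL20] L. Dumaz and C. Labbé. Localization of the continuous Anderson Hamiltonian in 1-D. *Probab. Theory Related Fields*, 176:353–419, 2020.

[Don94] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 22:238–270, 1994.

[Dys53] F. Dyson. The dynamics of a disordered linear chain. *Phys. Rev.*, 92:1331–1338, 1953.

[EK01] S. Efromovich and V. Koltchinskii. On inverse problems with unknown operators. *IEEE Trans. Inform. Theory*, 47:2876–2894, 2001.

[GG96] I. Goldsheid and Y. Guivarc'h. Zariski closure and the dimension of the Gaussian law of the product of random matrices. *Probab. Theory Related Fields*, 105:109–142, 1996.

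[GM89] I. Goldsheid and G. Margulis. Lyapunov indices of a product of random matrices. *Russian Math. Surveys*, 44(5):11–71, 1989.

[GR85] Y. Guivarc'h and A. Raugi. Frontière de Furstenberg, propriétés de contraction et théorèmes de convergence. *Z. Wahrsch. Verw. Gebiete*, 69:187–242, 1985.

[HR08] M. Hoffmann and M. Reiss. Nonlinear estimation for linear inverse problems with error in the operator. *Ann. Statist.*, 36:310–336, 2008.

[KM99] J. Kalifa and S. Mallat. Thresholding estimators for minimax restoration and deconvolution. In *Proc. Workshop on Nonlinear Signal and Image Processing (NSIP)*, 1999.

[KM03] J. Kalifa and S. Mallat. Thresholding estimators for linear inverse problems and deconvolutions. *Ann. Statist.*, 31:58–109, 2003.

[KVV12] E. Kritchevski, B. Valkó and B. Virág. The scaling limit of the critical one-dimensional random Schrödinger operator. *Comm. Math. Phys.*, 314:775–806, 2012.

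[Pen13] M. Pensky. Spatially inhomogeneous linear inverse problems with possible singularities. *Ann. Statist.*, 41, 2013. arXiv:1206.4340.

[Sus78] H. Sussmann. On the gap between deterministic and stochastic ordinary differential equations. *Ann. Probab.*, 6:19–41, 1978.

[Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*, chapter 2. Springer, 2009.

[Weg81] F. Wegner. Bounds on the density of states in disordered systems. *Z. Phys. B*, 44:9–15, 1981.

[Wil05] T. Willer. Deconvolution in white noise with a random blurring function. arXiv:math/0505142, 2005.
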